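\documentclass[11pt,oneside]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,parskip,geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[numbers,sort&compress,square,comma]{natbib}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\ip}[1]{\left\langle #1\right\rangle}
\newcommand{\R}{\mathbb{R}}

\title{A Closed-Form Certificate for the Optimal\\ Constant Stepsize of Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{GSW} proposed a low-rank certificate for the Drori--Teboulle conjecture
on the best constant stepsize for $N$ steps of gradient descent. They reduced
its existence to a system of quadratic equations, which they solved numerically
for horizons up to $N=20160$. The conjectured rate was later proved by
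\citet{Kim} with computer algebra, and the existence of the certificate by
\citet{Zhang} with Brouwer's theorem. This note gives the certificate in closed
form. For the optimal stepsize $\alpha$, its entries are built from the
increments of the concave function $\sqrt{(\alpha-1)^{2t}+2\alpha t-1}$. One
scalar lemma and one telescoping sum then prove both results for every
$N\geq1$.
\end{abstract}

\section{Introduction}
Gradient descent with constant stepsize $h\in\R$, applied to an $L$-smooth
convex function $f\colon\R^n\to\R$, is the iteration
\[
x_{k+1}=x_k-\frac{h}{L}\nabla f(x_k),\qquad k=0,\dots,N-1.
\]
Write $(f,x_0)\in\mathcal F_{L,D}$ if such an $f$ has a minimizer $x_\star$
within distance $D$ of $x_0$. The best choice of $h$ for a budget of $N$ steps
solves
\begin{equation}\label{eq:minimax}
\min_{h\in\R}\ \sup_{(f,x_0)\in\mathcal F_{L,D}} f(x_N)-f(x_\star).
\end{equation}
Long steps perform badly on a quadratic, and short steps perform badly on a
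Huber function. \citet{DT} conjectured that these are the only obstructions,
which leads to the following statement.

\begin{theorem}\label{thm:rate}
Let $N\geq1$ and $L,D>0$. Define $\alpha\in(1,2)$ and $r$ by
\[
2r=(\alpha-1)^{2N}=\frac{1}{1+2N\alpha}.
\]
Then \eqref{eq:minimax} has value $rLD^2$, and $h=\alpha$ is its only minimizer.
\end{theorem}

Here $\alpha$ is well defined because $(\alpha-1)^{2N}(1+2N\alpha)$ increases
from $0$ to $1+4N$ on $[1,2]$.

Grimmer, Shu, and Wang conjectured that the upper bound has a certificate of a
particular low-rank form \cite[Conjecture~2]{GSW}. They proved an elimination
theorem that turns this form into $N+1$ quadratic equations in $N-1$ unknowns
\cite[Theorem~1]{GSW}. Numerical solutions of these equations gave the bound
$(r+10^{-11})LD^2$ for a list of horizons up to $20160$
\cite[Theorem~2]{GSW}.

Two exact proofs have appeared since. \citet{Kim} develops a correspondence
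between certificates for the objective gap and for the gradient norm, reproves
the gradient norm bound of \citet{RGP} in a suitable form, and transfers it. The
symbolic computations are verified by MATLAB code. His theorem also covers all
$h\in(0,2)$ and strongly convex objectives, which are not treated here. Closest
to this note, \citet{Zhang} proves that the low-rank certificate exists for
$N\geq3$. That proof solves $N-1$ of the equations by boundary estimates on a
simplex and Brouwer's theorem, recovers the other two from further polynomial
identities, and obtains positivity from a convolution argument.

We write the certificate down explicitly and check it with a potential function.
Sections~\ref{sec:prelim} and~\ref{sec:cert} contain the whole proof of
Theorem~\ref{thm:rate} and of \cite[Conjecture~2]{GSW}. In particular, they give
\cite[Theorem~2]{GSW} for every $N$ and without the error term. The only outside
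input is the textbook inequality \eqref{eq:Q}. The elimination theorem is not
needed for this. Section~\ref{sec:elim} gives a short proof of it as well, and
shows that our certificate is the only one of the conjectured form.

\section{Preliminaries}\label{sec:prelim}
Replacing $f$ by $x\mapsto(f(x_\star+Dx)-f(x_\star))/(LD^2)$, we assume that
$L=D=1$, $x_\star=0$, and $f(x_\star)=0$. Put $\rho=\alpha-1\in(0,1)$, so that
\begin{equation}\label{eq:balance}
\rho^{-2N}=1+2N\alpha\qquad\text{and}\qquad 2r=\rho^{2N}.
\end{equation}
The lower bound comes from the two examples of \cite{DT}.

\begin{lemma}\label{lem:lower}
The supremum in \eqref{eq:minimax} is at least $r$, and it exceeds $r$ if
$h\neq\alpha$.
\end{lemma}
\begin{proof}
Take $x_0=1\in\R$. If $h\leq0$ or $h\geq\alpha$, then $f(x)=x^2/2$ gives
$f(x_N)=(1-h)^{2N}/2\geq r$, with equality only at $h=\alpha$. If $0<h<\alpha$,
let $\tau=1/(1+2Nh)$, and let $f(x)$ equal $x^2/2$ for $|x|\leq\tau$ and
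$\tau|x|-\tau^2/2$ otherwise. Then $x_k=1-kh\tau\geq\tau$ for all $k\leq N$, and
$f(x_N)=\tau/2>r$.
\end{proof}

\paragraph{Performance estimation}
From now on $h=\alpha$. For $i\in\{\star,0,\dots,N\}$, write $f_i=f(x_i)$ and
$g_i=\nabla f(x_i)$. Every $1$-smooth convex function satisfies
\cite[Theorem~2.1.5]{Nesterov}
\begin{equation}\label{eq:Q}
Q_{ij}:=f_i-f_j-\ip{g_j,x_i-x_j}-\tfrac12\norm{g_i-g_j}^2\geq0.
\end{equation}
Following \cite{DT,THG}, we bound $f_N$ by a nonnegative combination of these
inequalities. The combination conjectured in \cite{GSW} is
\begin{equation}\label{eq:target}
\sum_{i,j}\lambda_{ij}Q_{ij}
=r\norm{x_0}^2-f_N-r\Big\lVert x_0-\frac1{2r}\sum_{k=0}^Nc_kg_k\Big\rVert^2,
\end{equation}
where $a,b,c,d$ are positive vectors and the nonzero entries of $\lambda$ are
\begin{equation}\label{eq:pattern}
\begin{aligned}
\lambda_{k,k+1}&=a_k\quad(0\leq k\leq N-1),\qquad&
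\lambda_{\star k}&=c_k\quad(0\leq k\leq N),\\
\lambda_{k+1,k}&=b_k\quad(0\leq k\leq N-2),&
\lambda_{ik}&=d_ic_k\quad(0\leq i\leq k-2\leq N-2).
\end{aligned}
\end{equation}
We read \eqref{eq:target} as an identity in the free variables $x_0$,
$f_0,\dots,f_N$, $g_0,\dots,g_N$, with $x_{k+1}=x_k-\alpha g_k$ and with
$x_\star,g_\star,f_\star$ equal to zero.

\section{An Explicit Certificate}\label{sec:cert}
For $t\geq0$, let
\[
\sigma(t)=\sqrt{\rho^{2t}+2\alpha t-1}.
\]
For $0\leq k\leq N$, let $m=N-k$ be the number of remaining steps, and define
\begin{equation}\label{eq:uvw}
u_k=\frac{\sigma(m+1)-\sigma(m)}{\alpha},\qquad
v_k=u_k+\sigma(m),\qquad
w_k=\frac{\rho^{2m}-u_k^2}{2}.
\end{equation}

\begin{lemma}\label{lem:scalar}
These numbers are well defined. They satisfy
$\sqrt{2r}=u_0<u_1<\dots<u_N=v_N=1$, $w_0=w_N=0$, and $w_k>0$ for $0<k<N$.
Moreover,
\begin{gather}
v_k-v_{k+1}=u_k+\rho u_{k+1}\qquad(0\leq k<N),\label{eq:link}\\
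u_kv_k+(1-\rho)w_k=1,\qquad u_k^2+2w_k=\rho^{2(N-k)}\qquad(0\leq k\leq N).
\label{eq:invariants}
\end{gather}
\end{lemma}
\begin{proof}
Let $P(t)=\rho^{2t}+2\alpha t-1$. By \eqref{eq:balance} we have
$\rho^{-2N}<e^{2N\alpha}$, so $P'(0)=2(\alpha+\log\rho)>0$. Since $P$ is convex
and $P(0)=0$, it is positive and strictly increasing on $(0,\infty)$. On this
interval $4\sigma^3\sigma''=2PP''-(P')^2$. The right side is negative at $0$ and
has derivative $2PP'''\leq0$. So $\sigma$ is strictly increasing and strictly
concave, which gives $0<u_0<\dots<u_N$.

Equation \eqref{eq:link} holds because
$v_k-v_{k+1}=u_k-u_{k+1}+\alpha u_{k+1}$. Squaring
$\sigma(m)+\alpha u_k=\sigma(m+1)$ and using $1-\rho^2=\alpha(1-\rho)$ gives
\begin{equation}\label{eq:quadratic}
\alpha u_k^2+2\sigma(m)u_k+(1-\rho)\rho^{2m}-2=0.
\end{equation}
The left side equals $2\big(u_kv_k+(1-\rho)w_k-1\big)$. This proves the first
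equation of \eqref{eq:invariants}, and the second is the definition of $w_k$.

The left side of \eqref{eq:quadratic} is strictly increasing as a function of
$u_k\geq0$, and its value at $\rho^m$ is
$2\rho^m\big(\sigma(m)-(\rho^{-m}-\rho^m)\big)$. Hence $\rho^m-u_k$, and with it
$w_k$, has the sign of
\[
\sigma(m)^2-(\rho^{-m}-\rho^m)^2=1+2\alpha m-\rho^{-2m}.
\]
This is strictly concave in $m$, and it vanishes at $m=0$ and, by
\eqref{eq:balance}, at $m=N$. So $w_k$ is zero at both ends and positive in
between. In particular $u_0=\rho^N=\sqrt{2r}$ and $v_N=u_N=1$.
\end{proof}

Order the indices as $\star<0<\dots<N$, and define the positive weights
\begin{equation}\label{eq:weights}
\delta_\star=u_0,\qquad \gamma_N=1,\qquad
\delta_k=u_{k+1}-u_k,\quad \gamma_k=u_k+\rho u_{k+1}\quad(0\leq k<N).
\end{equation}
Sums over $i<k$ include $i=\star$, so that $\sum_{i<k}\delta_i=u_k$.

\begin{theorem}\label{thm:cert}
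For every $N\geq1$, identity \eqref{eq:target} holds for the multipliers
\eqref{eq:pattern} given by the positive vectors
\begin{equation}\label{eq:abcd}
a_k=\delta_k\gamma_{k+1}+w_{k+1},\qquad b_k=\rho w_{k+1},\qquad
c_k=u_0\gamma_k,\qquad d_k=\delta_k/u_0.
\end{equation}
\end{theorem}
\begin{proof}
Positivity follows from Lemma~\ref{lem:scalar}. Let
$A_k=\sum_{i<k}\delta_iQ_{ik}$ and $B_k=Q_{k,k+1}+\rho Q_{k+1,k}$. Since
$w_N=0$,
\begin{equation}\label{eq:grouped}
\sum_{i,j}\lambda_{ij}Q_{ij}=\sum_{k=0}^{N-1}(\gamma_kA_k+w_{k+1}B_k)+A_N.
\end{equation}
In terms of $\phi_i=f_i-\frac12\norm{g_i}^2$, we have
$Q_{ik}=\phi_i-\phi_k-\norm{g_k}^2+\ip{g_k,x_k-x_i+g_i}$. Setting
\[
F_k=\sum_{i<k}\delta_i\phi_i\qquad\text{and}\qquad
z_k=\sum_{i<k}\delta_i(x_k-x_i+g_i),
\]
we obtain
\begin{align*}
A_k&=F_k+\ip{g_k,z_k}-u_k\big(\phi_k+\norm{g_k}^2\big),\\
B_k&=(1-\rho)(\phi_k-\phi_{k+1})+\rho^2\norm{g_k}^2-\norm{g_{k+1}}^2.
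\end{align*}
The two sums start at $F_0=0$ and $z_0=u_0x_0$, and they evolve by
\[
F_{k+1}=F_k+\delta_k\phi_k,\qquad
z_{k+1}=z_k-(\alpha u_k+\rho\delta_k)g_k=z_k-\gamma_kg_k.
\]

We claim that \eqref{eq:grouped} telescopes with the potential
\[
V_k=\tfrac12\norm{z_k}^2+v_kF_k+w_k\big((1-\rho)\phi_k+\norm{g_k}^2\big).
\]
By \eqref{eq:link}, the sum of its first two terms drops from step $k$ to step
$k+1$ by
\begin{multline*}
\gamma_k\big(F_k+\ip{g_k,z_k}\big)-v_{k+1}\delta_k\phi_k
-\tfrac12\gamma_k^2\norm{g_k}^2\\
=\gamma_kA_k+(u_kv_k-u_{k+1}v_{k+1})\phi_k
+\tfrac12(u_k^2-\rho^2u_{k+1}^2)\norm{g_k}^2.
\end{multline*}
Its last term drops by
\[
w_{k+1}B_k+(1-\rho)(w_k-w_{k+1})\phi_k+(w_k-\rho^2w_{k+1})\norm{g_k}^2.
\]
Add these two expressions. The multiples of $\phi_k$ cancel by the first
equation of \eqref{eq:invariants}, and the multiples of $\norm{g_k}^2$ cancel by
the second. Thus
\[
V_k-V_{k+1}=\gamma_kA_k+w_{k+1}B_k,
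\]
and \eqref{eq:grouped} equals $V_0-(V_N-A_N)$. The boundary values in
Lemma~\ref{lem:scalar} give
\[
V_0=r\norm{x_0}^2\qquad\text{and}\qquad
V_N-A_N=f_N+\tfrac12\norm{z_N-g_N}^2.
\]
Finally,
$z_N-g_N=u_0x_0-\sum_{k=0}^N\gamma_kg_k
=\sqrt{2r}\,\big(x_0-\frac1{2r}\sum_{k=0}^Nc_kg_k\big)$, which proves
\eqref{eq:target}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
By \eqref{eq:Q} and Theorem~\ref{thm:cert}, the right side of \eqref{eq:target}
is nonnegative. So $f_N\leq r\norm{x_0}^2\leq r$ when $h=\alpha$.
Lemma~\ref{lem:lower} gives the matching lower bound and uniqueness.
\end{proof}

\paragraph{Sources of the ingredients}
The pattern \eqref{eq:pattern} is the discovery of \cite{GSW}. Comparing each
iterate with a weighted average of the minimizer and earlier iterates, as $A_k$
does, is the device used by \citet{ZG} for subgradient methods. The shifted data
$x_i-g_i$ and $\phi_i$ are standard; see, for example, \cite{Kim}. So are
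two-point inequalities such as $B_k\geq0$; see \cite{TV,RGP,Zhao}. Up to scaling,
the quantity $1+2\alpha m-\rho^{-2m}$ appears in \cite{RGP,Kim}, and
\citet[Lemma~4.4]{Zhao} uses concavity between two zeros to prove positivity in
a different certificate. \citet[Lemmas~8 and~10]{Zhang} expresses $c$ through
partial sums of $d$, as in \eqref{eq:weights}, and uses the resulting difference
of squares. To our knowledge, the formulas \eqref{eq:uvw}, the stepwise relations
\eqref{eq:invariants}, and the potential $V_k$ are new.

\section{Elimination and Uniqueness}\label{sec:elim}
We now relate \eqref{eq:abcd} to the equations that were solved numerically in
\cite{GSW}. Let $N\geq2$, let $a,b,c,d$ be arbitrary positive vectors, and define
$\lambda$ by \eqref{eq:pattern}. Entries of $a$ and $b$ with indices out of range
are zero. Put $S_k=1+\sum_{j=0}^{k-1}d_j$, with $S_{-1}=S_0=1$, and
\begin{align*}
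X_k&=\frac{c_k^2}{2r}-c_kS_{k-1}-\sum_{j>k}\lambda_{kj}+(2\alpha-1)b_k
&&(0\leq k\leq N),\\
Y_k&=\frac{c_{k-1}c_k}{2r}-\alpha c_kS_{k-1}&&(1\leq k\leq N).
\end{align*}
With these abbreviations expanded, the following is \cite[Theorem~1]{GSW}, with
the same labels.

\begin{theorem}\label{thm:elim}
Let $\epsilon_0,\dots,\epsilon_N\in\R$. The left side of \eqref{eq:target} minus
its right side equals
$\sum_{k=0}^{N-1}\epsilon_kf_k+\frac{\epsilon_N}{2}\norm{g_0}^2$ if and only if
\begin{gather}
\alpha a_{k-1}=X_k+Y_k\quad(1\leq k<N),\qquad a_{N-1}=1-c_NS_{N-1},\tag{A}\\
\alpha b_{k-1}=\rho X_k-Y_k\quad(1\leq k<N),\tag{B}\\
\begin{gathered}
c_k=2r(\alpha S_{k+1}-d_k)\quad(0\leq k\leq N-2),\\
c_{N-1}=2rS_{N-1}+\rho\sqrt{2r},\qquad c_N=\sqrt{2r},
\end{gathered}\tag{C}\\
\epsilon_k=\sum_j(\lambda_{kj}-\lambda_{jk})\quad(0\leq k<N),\qquad
\epsilon_N=X_0.\tag{D}
\end{gather}
\end{theorem}
\begin{proof}
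We compare coefficients as in \cite{GSW}, but use row and column sums to treat
all indices at once. In the difference of the two sides, the terms with $x_0$
cancel because $\lambda_{\star k}=c_k$. The remaining coefficients, with
$0\leq i<k$ in the last line, are
\begin{align*}
f_k:&\quad \sum_j(\lambda_{kj}-\lambda_{jk})+\mathbf 1_{k=N},\\
\tfrac12\norm{g_k}^2:&\quad
\frac{c_k^2}{2r}+2\alpha b_k-\sum_j(\lambda_{kj}+\lambda_{jk})
=X_k-a_{k-1}-b_{k-1},\\
\ip{g_i,g_k}:&\quad
\frac{c_ic_k}{2r}+\lambda_{ik}+\lambda_{ki}-\alpha\sum_{\ell\leq i}\lambda_{\ell k}
=\begin{cases}
Y_k-\rho a_{k-1}+b_{k-1},&i=k-1,\\
c_k\big(\frac{c_i}{2r}+d_i-\alpha S_{i+1}\big),&i<k-1.
\end{cases}
\end{align*}
Matching the coefficients of $f_0,\dots,f_N$ and $\norm{g_0}^2$ is equivalent to
(D) and the last equation of (A). All other coefficients must vanish. For
$i<k-1$, this is the first line of (C). What is left is
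\[
a_{k-1}+b_{k-1}=X_k,\qquad \rho a_{k-1}-b_{k-1}=Y_k\qquad(1\leq k\leq N).
\]
For $k<N$, this pair is equivalent to the $k$th equations of (A) and (B). For
$k=N$, given $a_{N-1}=1-c_NS_{N-1}$, it reads $c_N^2=2r$ and
$c_N\big(\frac{c_{N-1}}{2r}-S_{N-1}\big)=\rho$, which is the second line of (C).
\end{proof}

Running the proof of Theorem~\ref{thm:cert} backwards shows that our formulas
are forced.

\begin{corollary}
The vectors \eqref{eq:abcd} are the only positive solution of
\textup{(A)--(D)} with $\epsilon=0$.
\end{corollary}
\begin{proof}
They are a solution by Theorems~\ref{thm:cert} and~\ref{thm:elim}. Given any
positive solution, set $u_k=\sqrt{2r}S_k$ for $k<N$ and $u_N=1$. Define
$\delta,\gamma$ by \eqref{eq:weights}, and let $v_k=\sum_{j=k}^N\gamma_j$ and
$w_k=b_{k-1}/\rho$. System (C) says that $c_k=u_0\gamma_k$. Therefore
$\rho a_{k-1}-b_{k-1}=Y_k=\rho\delta_{k-1}\gamma_k$, and the solution has the
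form \eqref{eq:abcd} for these sequences.

The sequences satisfy \eqref{eq:link} and have the boundary values of
Lemma~\ref{lem:scalar}. So the proof of Theorem~\ref{thm:cert} yields
\eqref{eq:target} up to the multiples of $\phi_k$ and $\norm{g_k}^2$, $k<N$,
displayed there. Since \eqref{eq:target} holds, these multiples cancel for each
$k$. That is, $u_kv_k+(1-\rho)w_k$ and $\rho^{2k}(u_k^2+2w_k)$ do not depend on
$k$, and evaluating at $k=N$ gives \eqref{eq:invariants}.

Now $u_{k+1}$ and $v_{k+1}$ determine $v_k-u_k=v_{k+1}+\rho u_{k+1}>0$.
Eliminating $w_k$ from \eqref{eq:invariants} gives \eqref{eq:quadratic} with this
number in place of $\sigma(m)$, and that equation has only one positive root
$u_k$. Backward induction from $u_N=v_N=1$ therefore determines $u$, $v$, and
$w$.
\end{proof}

\end{document}
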